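# Rank-Free Minimax Rates and the Limits of Sparse plus Low-Rank Decomposition for Matrices with Bounded Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Ye and Shen (2015) analyze sparse plus low-rank estimation over a parameter space whose low-rank factors obey $L_1$ constraints. Their error bound is linear in the rank. For Gaussian noise and the identity design, we determine the minimax risk over this space up to constants, for all dimensions, ranks, sparsity levels and noise levels. Beyond a critical rank, the risk stops growing. For $p\times p$ matrices with no sparse part, unrestricted rank and noise level $1/p\le\sigma\le1$, it has order $(\sigma p)^{4/3}$. In the same setting, least squares under sparsity and rank constraints has worst-case error $(\sigma p)^{3/2}$ when optimally tuned, up to logarithms. Even tuning with hindsight cannot improve this exponent, and neither can polynomial estimators of polylogarithmic degree. The results extend to $L_\alpha$ constraints for every $0<\alpha\le2$, with the gap closing at the max-norm ball $\alpha=2$.

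**Keywords:** matrix decomposition, minimax lower bound, metric entropy, matrix rigidity, low-degree polynomials

## 1. Introduction

The difficulty of estimating a structured matrix is usually measured by counting parameters. A $p\times k$ matrix that is the sum of an $s$-sparse matrix and a matrix of rank $r$ has about $s+r(p+k)$ of them. Yan, Ye and Shen (2015) propose to find the decomposition with the smallest count, and they bound the error by this count times logarithmic factors. Their parameter space also bounds the $L_1$-norms of the factors, a condition that enters their result only inside a logarithm. We show that it changes the exponent of the optimal rate, and that fitting the best decomposition does not attain this rate.

Consider the multi-response regression model
$$Z=A\Theta+\sigma G,\tag{1}$$
where $A$ is a fixed $n\times p$ design, $\sigma>0$ is known, and $G$ has independent $N(0,1)$ entries. For $0<\alpha\le2$, let $\mathcal F_\alpha(r)$ consist of the $p\times k$ matrices $(\langle x_i,y_j\rangle)$ with $x_i,y_j\in\mathbb R^r$ and $\|x_i\|_\alpha,\|y_j\|_\alpha\le1$. Put $\mathcal F_\alpha=\bigcup_{r\ge1}\mathcal F_\alpha(r)$ and
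$$\Lambda_\alpha(r,s)=\{\Theta_1+\Theta_2:\ \|\Theta_1\|_0\le s,\ \|\Theta_1\|_{\max}\le l,\ \Theta_2\in\mathcal F_\alpha(r)\}.$$
After rescaling, $\Lambda_1(r,s)$ is the space of Yan et al. (2015, Section 3). We take $A=I$ except in Corollary 1.

Two kinds of bounds for this space are available in the literature. The first is proportional to the rank, as in Agarwal et al. (2012) and Yan et al. (2015). The second uses the inclusion of $\mathcal F_1$ in the max-norm ball $\mathcal F_2$ (Srebro & Shraibman, 2005), whose minimax rate was found in the completion setting by Cai & Zhou (2016). For square matrices, that approach gives $\sigma p^{3/2}$. By Grothendieck's inequality, the convex hull of $\mathcal F_\alpha$ contains a constant multiple of $\mathcal F_2$, so arguments that pass to the convex hull cannot distinguish these classes. Soni et al. (2016), Sambasivan & Haupt (2018) and Klopp et al. (2019) treat sparse factors, with rates that depend on the inner dimension. Luo & Gao (2024) prove low-degree lower bounds for block models.

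We obtain matching bounds that do not grow with the inner dimension. For $p=k$, $s=0$ and $\sigma\le\sqrt p$, each rate has the form $\sigma^2p\min(r,p,m)$, where $m$ is one of three critical ranks:
$$m_0=(p/\sigma^2)^{\alpha/(\alpha+2)},\qquad m_1=\sqrt p\,\min(\sigma^{-1},\sigma^{-\alpha/2}),\qquad m_2=\sqrt p/\sigma.\tag{2}$$
The minimax risk is governed by $m_0$. Optimally tuned sparse plus low-rank least squares is governed by $m_1$, up to logarithms, and so is our lower bound for low-degree polynomials. Rank-constrained least squares alone is governed by $m_2$.

Section 2 studies decompositions and least squares fits. Section 3 states the main results, and Section 4 gives examples. Proofs are in the Appendix.

## 2. Decomposition and Estimation

Throughout, $c$ and $C$ are positive constants that depend at most on $\alpha$, and $\asymp$ means equality up to such constants. We write $q=\min(p,k)$ and read $s\log(epk/s)$ as zero at $s=0$. For $0\le s_1\le pk$ and $0\le s_2\le q$, let
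$$\mathcal M(s_1,s_2)=\{S+L:\ \|S\|_0\le s_1,\ \operatorname{rank}L\le s_2\}.$$

### 2.1 Structure Decomposition

Every member of $\mathcal F_\alpha$ is a low-rank matrix plus an approximately sparse one.

**Lemma 1** *For $\Theta\in\mathcal F_\alpha$, $\beta\in[\alpha,2]$ and an integer $m\ge1$, some $L$ of rank at most $m$ satisfies $\sum_{i,j}|\Theta_{ij}-L_{ij}|^\beta\le2pk/m$.*

The next lemma supplies matrices with no economical decomposition. It allows approximation error and components of arbitrary magnitude.

**Lemma 2** *There is an absolute constant $\eta>0$ with the following property. Let $p=k\ge3$, let $1\le m\le p$ be an integer, and put $b=\lceil m^2/p\rceil$. There is $F\in\{0,\pm1\}^{m\times p}$, with at most $b$ nonzero entries per column, such that the $p\times p$ matrix $M$ formed by stacking $\lfloor p/m\rfloor$ copies of $F$ and padding with zero rows satisfies*
$$\|M-X\|_F^2\ge\eta\,p^2b/m$$
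*whenever $X\in\mathcal M(s_1,s_2)$ and $\max(s_1,ps_2)\le\eta pm/\log p$.*

The proof adapts the sparse-basis counting argument of Golovnev et al. (2018) to approximation in the Frobenius norm.

### 2.2 Estimation

A *least squares fit* over a set $\mathcal K$ is a measurable $\hat\Theta\in\mathcal K$ with
$$\|Z-\hat\Theta\|_F^2\le\inf_{X\in\mathcal K}\|Z-X\|_F^2+\sigma^2.\tag{3}$$
We allow slack because $\mathcal M(s_1,s_2)$ need not be closed (Tanner et al., 2019). A fit over $\mathcal M(s_1,s_2)$, denoted by $\hat\Theta_{s_1,s_2}$, is the estimator proposed by Yan et al. (2015, equations (3) and (4)). It does not impose the norm constraints.

Say that $\mathcal K$ has *complexity* $\nu\ge1$ if it lies in a union of at most $e^\nu$ images of polynomial maps, each of degree at most two in at most $\nu$ variables. Translation preserves complexity. Enumerating supports shows that $\mathcal M(s_1,s_2)$ has complexity
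$$\max\{1,\ s_2(p+k)+s_1\log(epk/s_1)\}.\tag{4}$$

Lemma 3 is a routine consequence of theorems of Warren (1968) and Haussler (1995).

**Lemma 3** *Let $\mathcal K$ have complexity $\nu$, and put $W(\mathcal K)=\sup_{X\in\mathcal K\setminus\{0\}}|\langle G,X\rangle|/\|X\|_F$. Then $EW^2\le C\nu$ and $P(W>C\sqrt\nu)\le e^{-\nu}$. For every $\Theta$, a least squares fit over $\mathcal K$ satisfies*
$$E\|\hat\Theta-\Theta\|_F^2\le3\inf_{X\in\mathcal K}\|X-\Theta\|_F^2+C\sigma^2\nu.$$

Lemma 4 shows that a large model must overfit, whatever the true matrix. It is a high-probability relative of the degrees-of-freedom calculations of Efron (2004) and Hansen & Sokol (2014).

**Lemma 4** *Let $\mathcal K$ have complexity $\nu$, and suppose that each of its points lies in a $d$-dimensional affine subspace contained in $\mathcal K$, where $C\sqrt\nu\le d\le\nu$. For every $\Theta$, with probability at least $1-4e^{-cd}$, all least squares fits over $\mathcal K$ satisfy $\|\hat\Theta-\Theta\|_F^2\ge c\sigma^2d^2/\nu$.*

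## 3. Theory

We begin with the size of the parameter space. Let $H(\delta)$ be the logarithm of the smallest number of Frobenius balls of radius $\delta\sqrt{pk}$ that cover $\mathcal F_\alpha$.

**Theorem 1** *For every $\delta>0$,*
$$H(\delta)\le C(p+k)\delta^{-\alpha}.$$
*Conversely, $H(cm^{-1/\alpha})\ge c(p+k)m$ for every integer $1\le m\le q$.*

Neither the inner dimension nor a logarithm appears in these bounds. They lead to the exact order of the minimax risk.

**Theorem 2** *Let $A=I$ and $m_0=(q/\sigma^2)^{\alpha/(\alpha+2)}$. For all $p,k,r\ge1$, $0\le s\le pk$ and $l,\sigma>0$,*
$$\inf_{\hat\Theta}\sup_{\Theta\in\Lambda_\alpha(r,s)}E\|\hat\Theta-\Theta\|_F^2\asymp\min\{pk,\ \sigma^2(p+k)\min(r,q,m_0)\}+s\min\Big\{l^2,\ \sigma^2\log\frac{epk}{s}\Big\}.$$

The rank-free bound also holds for the designs in Corollary 2 of Yan et al. (2015). Least squares attains it once the norm constraints are enforced.

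**Corollary 1** *Let $\alpha<2$, and suppose that every row of $A$ has $L_1$-norm at most one. If $\hat\Theta$ minimizes $\|Z-AX\|_F$ over $X\in\Lambda_\alpha(r,s)$, then for every $r$ and every $\Theta\in\Lambda_\alpha(r,s)$,*
$$E\|A(\hat\Theta-\Theta)\|_F^2\le C\{\sigma^2(p+k)\}^{\frac2{\alpha+2}}(nk)^{\frac\alpha{\alpha+2}}+C\sigma^2\Big(1+s\log\frac{epk}s\Big).$$
*No estimator improves the order of the first term when $A$ is a stack of identity matrices and $1\le\{nq/(p\sigma^2)\}^{\alpha/(\alpha+2)}\le\min(r,q)$.*

Theorem 3 determines what sparsity and rank constraints can achieve by themselves.

**Theorem 3** *Let $A=I$, $p=k\ge C$ and $\sigma\le\sqrt p$. Put $R_j=\sigma^2p\min(r,p,m_j)$ for $j=1,2$.*

*(i) Some pair $(s_1,s_2)$, depending only on $(p,r,\sigma,\alpha)$, satisfies*
$$\sup_{\Theta\in\mathcal F_\alpha(r)}E\|\hat\Theta_{s_1,s_2}-\Theta\|_F^2\le CR_1\log p.$$
*Conversely, there is $\Theta\in\mathcal F_\alpha(r)$ for which, with probability at least $1-1/p$,*
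$$\min_{s_1,s_2}\|\hat\Theta_{s_1,s_2}-\Theta\|_F^2\ge cR_1/\log^2p.$$

*(ii) If $s_1$ is fixed at zero, both statements hold with $R_2$ in place of $R_1$ and without the logarithms.*

The minimum is taken after the data are seen, so the lower bounds apply to every tuning rule. For $\sigma<1$, the upper bound in (i) may use values of $s_1$ above the limit $\max(p,k)$ imposed by Yan et al. (2015).

The critical rank $m_1$ also limits polynomial estimators.

**Theorem 4** *Let $A=I$, $p=k\ge3$, $\sigma\le\sqrt p$ and $D\ge1$. If every entry of $\hat\Theta$ is a polynomial in $Z$ of degree at most $D$, then*
$$\sup_{\Theta\in\mathcal F_\alpha(r)}E\|\hat\Theta-\Theta\|_F^2\ge\frac{c\,\sigma^2p\min(r,p,m_1)}{(D\log p)^C}.$$

The proof uses the cumulant method of Schramm & Wein (2022). For $\sigma\ge1$, the prior is a signed analogue of the block models of Luo & Gao (2024). For small $\sigma$, it has many overlapping blocks in each row.

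## 4. Examples

Take $\alpha=1$, $p=k=r$ and $s=0$. Table 1 lists worst-case squared Frobenius errors. The last column uses the noise level in Theorem 8 of Yan et al. (2015).

| | $1/p\le\sigma\le1$ | $\sigma=1$ | $\sigma=p^{-1/2}$ |
|---|---|---|---|
| Parameter-count bound | $\sigma^2p^2$ | $p^2$ | $p$ |
| Low rank alone, best tuning | $\min(\sigma^2p^2,\sigma p^{3/2})$ | $p^{3/2}$ | $p$ |
| Sparse plus low rank, best tuning | $(\sigma p)^{3/2}$ | $p^{3/2}$ | $p^{3/4}$ |
| Lower bound at polylogarithmic degree | $(\sigma p)^{3/2}$ | $p^{3/2}$ | $p^{3/4}$ |
| Minimax risk | $(\sigma p)^{4/3}$ | $p^{4/3}$ | $p^{2/3}$ |

Table 1: Rates over $\mathcal F_1(p)$. Logarithms are omitted in the first, third and fourth rows.

In the first row, we read the bounds of Yan et al. (2015) as bounds on the loss per observation. Read literally as a bound on the total loss, their Theorem 8 is smaller by a factor $p$ and falls below the minimax risk.

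At $\sigma=p^{-1/2}$, fitting both structures improves on fitting the rank alone by a factor $p^{1/4}$, which supports their case for simultaneous pursuit. The result still exceeds the minimax risk by a factor $p^{1/12}$, up to logarithms.

For $\sigma\ge1$ we have $m_1=m_2$, so the truncated singular value decomposition matches Theorem 4 up to logarithms at polylogarithmic degree. For $\sigma<1$ and $\alpha<2$, we do not know whether a polynomial-time estimator attains $R_1$ in general. Theorem 4 concerns polynomials only and is not a hardness proof for all efficient algorithms.

## Appendix

**Proof of Lemma 1:** We use signed hashing (Charikar et al., 2002; Weinberger et al., 2009). Assign each inner index $\ell$ an independent uniform bucket $h(\ell)\in\{1,\dots,m\}$ and an independent sign $\xi_\ell$. Put $(\Phi x)_a=\sum_{h(\ell)=a}\xi_\ell x_\ell$. The products $\xi_\ell\xi_{\ell'}$, $\ell<\ell'$, are orthonormal, so
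$$E_\xi(\langle\Phi x,\Phi y\rangle-\langle x,y\rangle)^2\le2\sum_{\ell\ne\ell'}1\{h(\ell)=h(\ell')\}x_\ell^2y_{\ell'}^2.$$
Jensen's inequality and subadditivity of $t\mapsto t^{\beta/2}$ give
$$E|\langle\Phi x,\Phi y\rangle-\langle x,y\rangle|^\beta\le2\|x\|_\beta^\beta\|y\|_\beta^\beta/m.\tag{5}$$
Since $\|\cdot\|_\beta\le\|\cdot\|_\alpha$, some realization of $L=(\langle\Phi x_i,\Phi y_j\rangle)$ has the required property. ∎

We prove Lemma 3 next, because Lemma 2 relies on it.

**Proof of Lemma 3:** Warren's theorem implies that $N\ge d$ polynomials of degree at most two in $d$ variables have at most $(CN/d)^d$ sign patterns, zeros included (Goldberg & Jerrum, 1995). Hence, as $X$ ranges over one polynomial image, the halfspaces $\{g:\langle g,X\rangle>0\}$ have VC dimension $V\le C\nu$.

By Haussler's theorem, such a class contains at most $e(V+1)(2e/\epsilon)^V$ sets whose pairwise symmetric differences have probability at least $\epsilon$. Under the Gaussian measure, this probability is the angle between the normals divided by $\pi$. The normalized elements of $\mathcal K$ therefore have $\epsilon$-entropy at most $C\nu\log(C/\epsilon)$. Dudley's inequality gives $EW\le C\sqrt\nu$. As $W$ is 1-Lipschitz in $G$, Gaussian concentration proves the first two claims.

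Fix $X\in\mathcal K$ and put $W=W(\mathcal K-X)$. By (3),
$$\begin{aligned}\|\hat\Theta-\Theta\|_F^2&\le\|X-\Theta\|_F^2+2\sigma W\|\hat\Theta-X\|_F+\sigma^2\\&\le\tfrac32\|X-\Theta\|_F^2+\tfrac12\|\hat\Theta-\Theta\|_F^2+4\sigma^2W^2+\sigma^2.\end{aligned}$$
Rearrange and take expectations. ∎

**Proof of Lemma 2:** Put $h=\lfloor p/m\rfloor$ and $w=\lfloor pb/m\rfloor$. Then $m\le w\le p$ and
$$hmw\ge p^2b/(4m)\ge pm/4.\tag{6}$$
Give each row of $F$ a support of $w$ cyclically consecutive columns, starting where the preceding row ended. Since $mw\le pb$, each column is used at most $b$ times.

Let $t=\lfloor\eta m/\log p\rfloor$, $u=\lfloor8\eta mw/\log p\rfloor$, and
$$\mathcal K=\{TY+S:\ T\in\mathbb R^{m\times2t},\ Y\in\mathbb R^{2t\times p},\ \|Y\|_0\le4tw,\ \|S\|_0\le u\}.$$
We claim that the signs of $F$ can be chosen so that
$$\|F-X\|_F^2\ge\tfrac34mw\qquad\text{for all }X\in\mathcal K.\tag{7}$$
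This is immediate if $\mathcal K=\{0\}$. Otherwise, $\mathcal K$ has complexity $C\{mt+(tw+u)\log p\}\le C\eta mw$. Give $F$ the signs of a Gaussian matrix $G$ on the chosen support, so that $F=\sqrt{\pi/2}\,E(G\mid F)$. Jensen's inequality and Lemma 3 yield
$$E\sup_{X\in\mathcal K\setminus\{0\}}|\langle F,X\rangle|/\|X\|_F\le C\sqrt{\eta mw}.$$
For small $\eta$, some choice of signs makes the supremum at most $\sqrt{mw}/2=\|F\|_F/2$. This implies (7).

Suppose that the conclusion of the lemma fails for this $F$. By (6) and averaging over the $h$ copies, there is a decomposition
$$F=L+S+\Delta,\qquad\operatorname{rank}L\le t,\quad\|S\|_0\le u,\quad\|\Delta\|_F^2\le8\eta mw.$$
At most $8\eta m$ rows of $S$ have more than $w$ nonzero entries. Let $P$ be the coordinate projection onto the remaining rows. The matrix $Y_0=P(F-S)$ has at most $2w$ nonzero entries per row, and it is within $\|\Delta\|_F$ of a matrix of rank at most $t$.

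Guruswami & Sinop (2012) prove that, for $a\ge t$, every matrix has $a$ rows whose span approximates it with squared Frobenius error at most $(a+1)/(a+1-t)$ times that of its best rank-$t$ approximation. Taking $a=2t$ gives a submatrix $Y$ of $Y_0$ and a matrix $T$ with $\|Y_0-TY\|_F^2\le16\eta mw$. If $t=0$, take $TY=0$. Then $TY+PS\in\mathcal K$, and
$$\|F-TY-PS\|_F^2\le2\|(I-P)F\|_F^2+2\|Y_0-TY\|_F^2\le48\eta mw.$$
This contradicts (7) for small $\eta$. ∎

**Proof of Lemma 4:** Fix a nonrandom $X\in\mathcal K$ whose squared distance from $\Theta$ is within $\sigma^2$ of the infimum. Put $B=X-\Theta$ and $\Delta=\hat\Theta-\Theta$, so that $\|B\|_F^2\le\|\Delta\|_F^2+\sigma^2$. Let $\Pi$ project onto the direction of a $d$-dimensional affine subspace of $\mathcal K$ through $X$. Comparing $\hat\Theta$ with $X+\sigma\Pi G$ in (3) gives
$$\|\sigma G-\Delta\|_F^2\le\|\sigma(I-\Pi)G-B\|_F^2+\sigma^2.$$
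Expanding both sides,
$$\sigma^2\|\Pi G\|_F^2\le2\sigma\langle G,\Delta\rangle-2\sigma\langle(I-\Pi)G,B\rangle+2\sigma^2.$$
With probability at least $1-4e^{-cd}$, we have simultaneously
$$\|\Pi G\|_F^2\ge d/2,\qquad W(\mathcal K-\Theta)\le C\sqrt\nu,\qquad|\langle(I-\Pi)G,B\rangle|\le\sqrt\nu\,\|B\|_F.$$
On this event, $\|\Delta\|_F+\sigma\ge c\sigma d/\sqrt\nu$. The result follows when $d/\sqrt\nu$ exceeds a sufficiently large constant. ∎

For Theorem 1 we need a technical lemma. Let $\mathcal G_b$ consist of the $p\times k$ matrices $(\langle x_i,y_j\rangle)$ whose vectors, in any dimension, have Euclidean norm at most one and at most $b$ nonzero coordinates. Dimension reduction followed by random rounding is used for inner products by Alon & Klartag (2017). Here both steps also preserve sparsity.

**Lemma 5** *For integers $d\ge b\ge1$, the set $\mathcal G_b$ can be covered by $\exp\{C(p+k)b\log(ed/b)\}$ Frobenius balls of radius $3\sqrt{pk/d}$. The set $\mathcal F_2$ can be covered by $\exp\{C(p+k)d\}$ such balls.*

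**Proof of Lemma 5:** Hash all vectors into $\mathbb R^d$ by $\Phi$, noting that $E\|\Phi x\|_2^2=\|x\|_2^2$. Round each coordinate independently and without bias to an adjacent point of $d^{-1/2}\mathbb Z$, leaving zeros unchanged. Call the results $\tilde x_i$ and $\tilde y_j$. Each rounding has variance at most $1/(4d)$. With (5), this gives
$$E(\langle\tilde x_i,\tilde y_j\rangle-\langle x_i,y_j\rangle)^2\le3/d,\qquad E\|\tilde x_i\|_2^2,\ E\|\tilde y_j\|_2^2\le5/4.$$
Put $N=p+k$. By Markov's inequality, some outcome has total squared error at most $9pk/d$ and total squared norm at most $4N$.

Concatenate the rounded vectors and multiply by $\sqrt d$. The result is a point of $\mathbb Z^{dN}$ with at most $bN$ nonzero coordinates and norm at most $2\sqrt{dN}$. There are at most $(ed/b)^{bN}$ supports of size $bN$. By a volume comparison, each carries at most $(C\sqrt{d/b})^{bN}$ such points. This proves the first claim. The same argument with $b=d$ proves the second. ∎

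**Proof of Theorem 1:** Let $m=2^T$ and $\omega=1/\alpha-1/2\ge0$. For $\|x\|_\alpha\le1$, let $x^{[t]}$ retain the $2^t$ coordinates of largest magnitude, and put $x^{[-1]}=0$. The discarded coordinates are at most $2^{-t/\alpha}$ in magnitude, so $\|x-x^{[t]}\|_2\le2^{-t\omega}$. Also $\|x\|_2\le1$. Write
$$\begin{aligned}\langle x,y\rangle={}&\sum_{t=0}^T\big\{\langle x^{[t]}-x^{[t-1]},y^{[t]}\rangle+\langle x^{[t-1]},y^{[t]}-y^{[t-1]}\rangle\big\}\\&+\langle x-x^{[T]},y\rangle+\langle x^{[T]},y-y^{[T]}\rangle.\end{aligned}$$
Thus every member of $\mathcal F_\alpha$ is a sum of two matrices from $2^{-(t-1)\omega}\mathcal G_{2^t}$ for each $0\le t\le T$, and two matrices from $m^{-\omega}\mathcal F_2$.

Apply Lemma 5 at level $t$ with $d_t=\lceil m2^{(T-t)(2\omega+2)}\rceil$, and to the last two matrices with $d=m$. The total error, divided by $\sqrt{pk}$, is at most
$$Cm^{-1/\alpha}\Big(1+\sum_{t=0}^T2^{-(T-t)}\Big)\le Cm^{-1/\alpha}.$$
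The logarithm of the number of approximating sums is at most
$$C(p+k)\Big(m+\sum_{t=0}^T2^t(T-t+1)\Big)\le C(p+k)m.$$
For $\delta<1$, take $m$ to be a power of two of order $\delta^{-\alpha}$. For $\delta\ge1$, the ball centered at zero suffices.

For the converse, transpose if necessary so that $p=q\le k$. Stack $h=\lfloor p/m\rfloor$ copies of a matrix in $\{\pm\tau\}^{m\times k}$ and pad with zero rows. If $\tau\le m^{-1/\alpha}$, the result lies in $\mathcal F_\alpha(m)$, with each $x_i$ a standard basis vector or zero. By the Varshamov–Gilbert bound, at least $e^{cmk}$ sign patterns differ pairwise in at least $mk/8$ places. At $\tau=m^{-1/\alpha}$, the corresponding matrices are $c\sqrt{pk}\,m^{-1/\alpha}$ apart. ∎

**Proof of Theorem 2:** For the upper bound, use least squares over $\mathcal K_1+\mathcal K_2$. Let $\mathcal K_1=\{0\}$ if $s=0$ or $l^2\le\sigma^2\log(epk/s)$, and let it be the set of $s$-sparse matrices otherwise. Choose $\mathcal K_2$ as follows.

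- If $m_0<1$, take $\{0\}$. Its squared approximation error is at most $pk$, and $pk\le\sigma^2(p+k)m_0$ in this case.
- If $m_0\ge\min(r,q)$, take the matrices of rank at most $\min(r,q)$.
- Otherwise, take the centers of the cover in Theorem 1 at $\delta=m_0^{-1/\alpha}$. Their log-cardinality is at most $C(p+k)m_0$, and the squared approximation error is at most $pk\,m_0^{-2/\alpha}\le\sigma^2(p+k)m_0$.

If both sets are $\{0\}$, the bound is immediate. In all other cases it follows from Lemma 3.

For the lower bound, it suffices to treat the two components separately. Assume $p\le k$, and use the stacked matrices from the preceding proof with independent uniform signs and
$$m=\max\{1,\lfloor\min(r,q,m_0)\rfloor\},\qquad\tau^2=\min\{m^{-2/\alpha},\ \sigma^2m/p\}.$$
Each sign is observed independently with signal-to-noise ratio $h\tau^2/\sigma^2\le1$, so its expected posterior variance is at least $c$. The Bayes risk is therefore at least $chmk\tau^2\ge cpk\tau^2$. This is $c\sigma^2km$ if $m_0\ge1$, and $cpk$ otherwise.

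The sparse term is classical. For $1\le s\le pk/4$, there are $\exp\{cs\log(epk/s)\}$ binary matrices with $s$ ones and pairwise Hamming distance at least $s/2$ (Massart, 2007, Lemma 4.10). Scale them by $\min\{l,c\sigma\sqrt{\log(epk/s)}\}$ and apply Fano's method. For $s>pk/4$, use independent signs of magnitude $\min(l,\sigma)$ on $s$ fixed entries. ∎

**Proof of Corollary 1:** Put $w_j=\sum_i|A_{ij}|$, so that $\sum_jw_j\le n$. For a matrix $\Delta$ with rows $\Delta_j$, the Cauchy–Schwarz inequality gives
$$\|A\Delta\|_F^2\le\sum_jw_j\|\Delta_j\|_2^2\le(n/p)\|\tilde\Delta\|_F^2,$$
where $\tilde\Delta$ repeats row $j$ exactly $\lceil pw_j/n\rceil$ times. This repetition produces at most $2p$ rows and preserves the factor constraints. Comparing packing numbers and using Theorem 1, the $\epsilon$-entropy of $A\mathcal F_\alpha$ is at most $C(p+k)(\sqrt{nk}/\epsilon)^\alpha$.

Consider the points of $A\Lambda_\alpha(r,s)$ within distance $t$ of $A\Theta$, and let $\epsilon\le t$. Once a covering center and a support are fixed, the image of the sparse component lies in a ball of radius $t+\epsilon$ and dimension at most $s$. The $2\epsilon$-entropy of these points is therefore at most
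$$C(p+k)(\sqrt{nk}/\epsilon)^\alpha+s\log(epk/s)+s\log(5t/\epsilon).$$
Since $\alpha<2$, the entropy integral is bounded by
$$\Psi(t)=C\sqrt{p+k}\,(nk)^{\alpha/4}t^{1-\alpha/2}+Ct\sqrt{1+s\log(epk/s)}.$$
The least squares rate theorem (van de Geer, 2000, Theorem 9.1) states that if $\Psi(t)/t^2$ is nonincreasing and $t_0^2\ge C\sigma\Psi(t_0)$, then the error exceeds any $t\ge t_0$ with probability at most $Ce^{-ct^2/\sigma^2}$. Solving for $t_0$ and integrating proves the upper bound.

For stacked identity matrices, averaging the replicates gives the identity model with variance $p\sigma^2/n$, and the loss is multiplied by $n/p$. Theorem 2 then proves sharpness. ∎

**Proof of Theorem 3:** We start with the upper bounds. If $\min(r,p)\le m_j$, apply Lemma 3 to $\mathcal M(0,\min(r,p))$. Otherwise take $s_2=\lceil m_j\rceil$.

For (ii), and for (i) with $\sigma\ge1$, take $s_1=0$. Lemma 1 with $\beta=2$ bounds the squared approximation error by $2p^2/m_2=2\sigma^2pm_2$.

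For (i) with $\sigma<1$, use Lemma 1 with $\beta=\alpha$. At most $2p^2/(m_1\sigma^\alpha)=2pm_1$ entries of $\Theta-L$ exceed $\sigma$ in magnitude. The others have sum of squares at most $2\sigma^{2-\alpha}p^2/m_1=2\sigma^2pm_1$. Take $s_1=\min(p^2,\lfloor2pm_1\rfloor)$. In every case, Lemma 3 and (4) give the stated bound.

For the lower bound in (i), let $m=\lfloor\min(r,p,m_1)\rfloor\ge1$. Take $M$ and $b$ from Lemma 2, and put
$$\Theta=\tau M,\qquad\tau=2^{-1/\alpha}\sigma m/\sqrt{pb}.$$
If $b=1$, then $\tau\le1$ because $m\le\sqrt p/\sigma$. If $b>1$, then $b\le2m^2/p\le2\sigma^{-\alpha}$ and $\tau\le2^{-1/\alpha}\sigma$. In both cases $b\tau^\alpha\le1$, so $\Theta\in\mathcal F_\alpha(r)$.

Fix $(s_1,s_2)$ and put $d=\max(s_1,ps_2)$. If $d\le\eta pm/\log p$, then every point of $\mathcal M(s_1,s_2)$ has squared distance from $\Theta$ at least $\tau^2\eta p^2b/m\ge c\sigma^2pm$.

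Suppose instead that $d>\eta pm/\log p$. Every point of $\mathcal M(s_1,s_2)$ lies in a $d$-dimensional affine subspace of that set: vary the sparse component on a fixed set of $s_1$ entries, or vary the low-rank component within a fixed $s_2$-dimensional column space. The complexity in (4) satisfies $d\le\nu\le5d\log p$. For large $p$, Lemma 4 therefore gives squared error at least
$$c\sigma^2d/\log p\ge c\sigma^2pm/\log^2p,$$
except with probability $4e^{-cp/\log p}$. A union bound over the $(p^2+1)(p+1)$ pairs proves (i).

For (ii), let $m=\lfloor\min(r,p,m_2)\rfloor$. Let $\Theta$ have $m$ diagonal blocks of side $\lfloor p/m\rfloor$ with all entries equal to $\sigma m/\sqrt p\le1$, and zeros elsewhere. It belongs to $\mathcal F_\alpha(r)$ and has $m$ singular values of size at least $\sigma\sqrt p/2$. If $s_2\le m/2$, the squared error is at least $\sigma^2pm/8$. If $s_2>m/2$, apply Lemma 4 with $d=ps_2$ and $\nu=2d$, followed by a union bound. ∎

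**Proof of Theorem 4:** Work with $X=\Theta/\sigma$ and the observation $X+G$. For a large constant $C_0$, put
$$m=\lfloor\min(r,p,m_1)\rfloor,\qquad\rho=\max(m^{-1},p^{-1/2}),\qquad a=C_0D\log p,$$
$$\gamma=\min\{a^{-2/\alpha},\ (D+1)^{-4}/8\},\qquad\lambda=\gamma/(\rho\sqrt p).$$
Let $u_{i\ell}$ and $v_{j\ell}$ be independent, equal to each of $\pm1$ with probability $\rho/2$, and zero otherwise. The prior is $X_{ij}=\lambda\sum_{\ell=1}^mu_{i\ell}v_{j\ell}$. Note that $EX_{11}^2=m\gamma^2/p$.

*Bayes risk.* Schramm & Wein (2022, Theorem 2.2) prove that
$$\inf_{\deg f\le D}E\{f(X+G)-X_{11}\}^2\ge EX_{11}^2-\sum_{|\mu|\le D}\kappa_\mu^2/\mu!.$$
Here $\mu$ is a multi-index, and $\kappa_\mu$ is the joint cumulant of $X_{11}$ together with $\mu_{ij}$ copies of each $X_{ij}$.

View these arguments as the edges of a bipartite multigraph with $t=|\mu|+1$ edges and $w$ non-isolated vertices. Changing the signs at one vertex shows that $\kappa_\mu=0$ unless all degrees are even. We may thus assume $t\ge2$ and $w\le t$.

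Cumulants add over the $m$ independent terms. In the moment–cumulant formula for one term, each product of moments is at most $\lambda^t\rho^w$ in magnitude, and the absolute coefficients sum to at most $t^t$. Hence $|\kappa_\mu|\le m\lambda^t\rho^wt^t$. There are at most $(2p)^{w-2}t^{2t}$ multi-indices with given $(t,w)$. Since $p\rho^2\ge1$ and $\lambda^2p\rho^2=\gamma^2$,
$$\sum_{|\mu|\le D}\kappa_\mu^2\le\frac{m^2}{p^2}\sum_{t\ge2}\{4\gamma^2(D+1)^4\}^t\le\frac{32m^2\gamma^4(D+1)^8}{p^2}\le\frac{m\gamma^2}{2p}.$$
By symmetry among the entries, every matrix estimator of degree at most $D$ has Bayes risk at least $\gamma^2mp/2$.

*Support of the prior.* Let $\mathcal E$ be the event that every row of $(u_{i\ell})$ and $(v_{j\ell})$ has at most $a\rho m$ nonzero entries. Since $\rho m\ge1$, the binomial Chernoff bound gives $P(\mathcal E^c)\le2p\,2^{-a}$. On $\mathcal E$, the matrix $\sigma X$ lies in $\mathcal F_\alpha(r)$ provided that $\sigma\lambda(a\rho m)^{2/\alpha}\le1$. This condition holds because $\sigma\lambda(\rho m)^{2/\alpha}$ equals either $\gamma\sigma m/\sqrt p$ or $\gamma\sigma(m/\sqrt p)^{2/\alpha}$, and both are at most $\gamma$.

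*The exceptional event.* Let $R$ be the worst-case risk of $f=\hat\Theta/\sigma$ over $\sigma^{-1}\mathcal F_\alpha(r)$. We may assume $R\le p^2$, since otherwise there is nothing to prove. As zero belongs to the class, $E\|f(G)\|_F^2\le p^2$.

For a polynomial $g$ of degree at most $D$, the Hermite expansion bounds its directional derivatives by
$$\|\partial_X^jg\|_{L_2}\le\|X\|_F^j\{D!/(D-j)!\}^{1/2}\|g\|_{L_2},$$
where $L_2$ refers to the standard Gaussian measure. Taylor's formula then gives $\|g(X+\cdot)\|_{L_2}\le(1+\|X\|_F)^D\|g\|_{L_2}$.

The prior always satisfies $\|X\|_F\le p^2$, so the risk of $f$ is at most $p^{CD}$ throughout its support. Thus $\mathcal E^c$ contributes at most $2p^{CD+1}2^{-a}$ to the Bayes risk. For sufficiently large $C_0$, this is at most $e^{-a/2}\le\gamma^2/4$. It follows that $R\ge\gamma^2mp/4$. Multiplying by $\sigma^2$ completes the proof. ∎
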